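# Limits of Chilled Sampling for Uncertainty Quantification: Error Bounds for Motion Vectors at Low Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assimilating atmospheric motion vectors (AMVs) requires a reliable estimate of their error. Chilled sampling, proposed by Héas, Cérou and Rousset, obtains this estimate from a rescaled low-temperature posterior, and is conjectured to be relevant beyond nearly Gaussian posteriors. We measure how far it can fail in the model for which it was designed: a white Gaussian image warped by a fractional Brownian displacement of Hurst exponent $H$. We use trigonometric interpolation, exclude folded warps, and refine the pixel grid while the signal-to-noise ratio $\lambda$ of a fixed cell stays constant. For small $\lambda$ and a large enough domain, we prove a lower bound on the error of every estimator. For $H<1$ it is of order $\lambda^{-H/(2-2H)}$ pixels and is attained. For $H=1$, the value used in the original experiments, it is $\exp(\exp(c/\lambda))$, and an error $\exp(\exp(C/\lambda^2))$ is achievable with high probability. For $H>1$, no estimator improves on the prior by more than a constant factor. In contrast, at all sufficiently low temperatures the chilled expected error is of exact order $\lambda^{-H/(2+4H)}$. For $H=1$, chilling can thus understate the error by a doubly exponential factor.

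## 1. Introduction

This paper concerns a basic question in Bayesian uncertainty quantification. When a posterior is too hard to sample, one often reports the fluctuations of a local approximation instead. How different can they be from the errors actually made?

Héas, Cérou and Rousset [10] introduced such an approximation for AMVs. They sample the posterior at a temperature $\zeta\ll1$ and multiply the fluctuations by $\zeta^{-1/2}$. They prove that, under regularity assumptions, the resulting *chilled* distribution tends to the Laplace approximation. Their experiments, with a fractional Brownian motion (fBm) prior of exponent $H=1$, lead them to conjecture that chilling is relevant beyond almost Gaussian posteriors. They leave open the conditions under which it is accurate.

To examine this conjecture one needs the true size of the error. Cramér–Rao bounds are available for translations [14] and for deformations [16], but they are based on the local curvature of the likelihood. Ziv–Zakai bounds capture the loss of accuracy at low signal-to-noise ratio (SNR), and have been derived for rigid motions [1, 17]. The closest work on a hidden random field is that of Kim and Lamacraft [11]. They track a one-dimensional random walk through noisy images and obtain the scaling of the error by numerical and heuristic arguments. Surfaces in pure noise, with nothing to be recovered, are studied in [6, 7, 12]. To our knowledge, the error scales below have not been determined before.

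Our first contribution is a lower bound valid for every estimator, together with upper bounds showing how sharp it is. Our second contribution is the exact order of the chilled error. The table gives these orders in pixels. It refers to the fine-grid limit of Section 2, with $\lambda$ small, a large domain of side $L$, and $\zeta\le L^{-1-2H}$.

| | $0<H<1$ | $H=1$ | $H>1$ |
|---|---|---|---|
| Chilled expected error | $\lambda^{-H/(2+4H)}$ | $\lambda^{-1/6}$ | $\lambda^{-H/(2+4H)}$ |
| Bayesian Cramér–Rao bound | $\lambda^{-H/(2+2H)}$ | $\lambda^{-1/4}$ | $\lambda^{-H/(2+2H)}$ |
| Smallest typical error of an estimator | $\lambda^{-H/(2-2H)}$ | between $e^{e^{c/\lambda}}$ and $e^{e^{C/\lambda^2}}$ | $L^H$ |

Heuristically, a patch of side $a$ carries an SNR of $\lambda a^2$, spread over the $a^{2H}$ values that the displacement takes on it. The motion can be located once $\lambda a^2\gtrsim a^{2H}$, so that $H=1$ is critical. The chilled posterior instead settles in a well of the noise, whose stiffness is set by Larkin's balance $\sqrt\lambda\,a\approx a^{-2H}$ [12].

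The proofs borrow several ideas. The lower bound combines the second-moment method for hidden paths [2] with the moment method for local times (see [8] and its references). The double exponential requires a new integrated bound on conditional variances, Lemma 3.1. The upper bound at $H=1$ uses a quadratic statistic, as is done for marginal polymer models [13]. The analysis of chilling uses Gaussian integration by parts as in [4], chaining of mutual information [3], and statistical tilt symmetry [15].

The paper is organized as follows. Section 2 states the results and introduces a limiting model. Sections 3 and 4 bound the true error from below and from above, and Section 5 treats the chilled error. Two technical proofs are in the appendices.

## 2. General Framework and Main Results

Throughout, $H>0$, $L\ge1$ and $0<\lambda\le1$. Positive constants $c,C$ depend only on $H$ unless otherwise stated.

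### 2.1. A Bayesian model for AMVs

Let $\mathbb T=(\mathbb R/L\mathbb Z)^2$. For $\kappa\in(2\pi/L)\mathbb Z^2\setminus\{0\}$, let $e_\kappa(s)=(\cos\kappa\cdot s+\sin\kappa\cdot s)/L$. The prior $\nu$ is the law of the periodic bivariate fBm

$$D=\sum_\kappa D_\kappa e_\kappa,\qquad D_\kappa\sim\mathcal N(0,|\kappa|^{-2-2H}I_2)\ \text{independent}.$$

Displacements are measured in pixels, and $\mathbb E|D(s)|^2\asymp L^{2H}$. Modes of wavelength below one contribute about one pixel, and we call a unit square a *cell*. We write $\nu_\zeta$ for the law of $\sqrt\zeta D$, and $\|h\|_H^2=\sum|\kappa|^{2+2H}|h_\kappa|^2$.

The pixel grid is $(\mathbb Z/N\mathbb Z)^2$, with $N$ odd and $m=N^2$. The AMVs are $\mathbf d(j)=D(Lj/N)$, and their covariance matrix is $\Sigma$. We exclude folding by conditioning the prior on the event $\mathcal G_m$ that $|\mathbf d(j)-\mathbf d(j')|_\infty\le1/4$ whenever $|j-j'|_\infty=1$. Every continuous $D$ belongs to $\mathcal G_m$ for large $m$.

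An image has $k$ layers, each of which is warped by

$$(W_D\mathbf x)(j)=\sum_i\varphi_N(j+\mathbf d(j)-i)\,\mathbf x(i),\qquad \varphi_N(u)=\prod_{l=1,2}\frac{\sin\pi u_l}{N\sin(\pi u_l/N)}.$$

Let the truth $D^\star$ be drawn from the prior, and let $\mathbf x^\star\sim\mathcal N(0,\rho I_{km})$ be independent of it. We observe $\mathbf y_0=W_{D^\star}\mathbf x^\star$ and $\mathbf y_1=\mathbf x^\star$, each with independent standard Gaussian noise added. The Gibbs energy on $\mathcal G_m$ is

$$U(\mathbf d,\mathbf x)=\tfrac12|\mathbf y_0-W_D\mathbf x|^2+\tfrac12|\mathbf y_1-\mathbf x|^2+\tfrac1{2\rho}|\mathbf x|^2+\tfrac12\mathbf d^\intercal\Sigma^{-1}\mathbf d .$$

This is the model of [10, Section 5], with periodic fBm priors, the conditioning on $\mathcal G_m$, and trigonometric interpolation in place of the splines suggested there.

Matched pixels have correlation $r=\rho/(1+\rho)$. We choose $\rho$ so that the SNR of a cell is

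$$k\,r^2\,m/L^2=\lambda .$$

**All limits are taken as $m\to\infty$, with $H,k,L,\lambda$ and the temperature fixed.**

### 2.2. The objective: comparing true and chilled errors

For $\zeta\in(0,1]$, let $\pi_{\zeta,m}\propto e^{-U/\zeta}$, and let $\hat{\mathbf d}_\zeta$ be the mean of $\mathbf d$ under it. The model is invariant under grid translations, so we consider the pixel $0$. The chilled expected error of [10] is

$$\mathcal E_\zeta=\zeta^{-1/2}\int|\mathbf d(0)-\hat{\mathbf d}_\zeta(0)|\,d\pi_{\zeta,m}.$$

The smallest expected endpoint error (EPE) is $\mathcal R_m=\inf\mathbb E|\mathbf d^\star(0)-\hat{\mathbf d}(0)|$, the infimum being over all estimators.

**Theorem 2.1 (lower bound).** *For each $\tau\in(0,1)$ there is $c=c(H,\tau)>0$ such that, if $\lambda\le c$, every sequence of estimators satisfies*

$$\limsup_m\ \mathbb P\big(|\mathbf d^\star(0)-\hat{\mathbf d}(0)|\le c\min(L^H,\Lambda)\big)\le\tau,\qquad 
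\Lambda=\begin{cases}\lambda^{-H/(2-2H)},&H<1,\\ \exp(\exp(c/\lambda)),&H=1,\\ \infty,&H>1.\end{cases}$$

*In particular $\liminf_m\mathcal R_m\ge(1-\tau)\,c\min(L^H,\Lambda)$.*

The zero estimator has an error of order $L^H$, so this is sharp for $H>1$. The next result covers the other cases.

**Theorem 2.2 (upper bounds).**

*(i) If $H<1$, then $\limsup_m\mathcal R_m\le C\lambda^{-H/(2-2H)}$.*

*(ii) If $H=1$ and $\tau\in(0,1)$, there is $C=C(\tau)$ such that, for every $L$, a draw $\mathbf d$ from the posterior satisfies*

$$\limsup_m\mathbb P\big(|\mathbf d^\star(0)-\mathbf d(0)|>\exp(\exp(C/\lambda^2))\big)\le\tau .$$

**Theorem 2.3 (chilled error).** *Let $\Xi=\lambda^{-H/(2+4H)}$. If $L^H\ge\Xi$ and $\zeta\le\Xi^{-2}$, then*

$$c\,\Xi\le\liminf_m\mathbb E\,\mathcal E_\zeta\le\limsup_m\mathbb E\,\mathcal E_\zeta\le C\,\Xi\,(1+\zeta L^{1+2H})^{1/2}.$$

*Moreover, if $t\ge1$ and $\zeta\le(t\Xi)^{-2}$, two independent draws from the rescaled chilled posterior differ at pixel $0$ by more than $t\Xi$ with limiting probability at most $C/t^2$, however large $L$ is.*

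For $H=1$, $L=\exp(\exp(c/\lambda))$ and $\zeta\le L^{-3}$, chilling therefore reports an error of order $\lambda^{-1/6}$, while every estimator makes an error of order at least $L$.

At unit temperature, the true error is at most $t\mathcal E_1$ with probability at least $1-1/t$. This guarantee, used in [10, Section 2.2], is lost by chilling.

**Corollary 2.4.** *Fix $H>0$, $t\ge1$ and $\tau\in(0,1)$. If $\lambda$ is small enough, then for all $L\ge\lambda^{-1/2}$ and $\zeta\le L^{-1-2H}$,*

$$\limsup_m\mathbb P\big(|\mathbf d^\star(0)-\hat{\mathbf d}_\zeta(0)|\le t\,\mathcal E_\zeta\big)\le\tau .$$

*Proof.* By Theorem 2.3 and Markov's inequality, $\mathcal E_\zeta\le C\Xi/\tau$ with limiting probability at least $1-\tau/2$. Apply Theorem 2.1 with $\tau/2$, and note that $\min(L^H,\Lambda)/\Xi\to\infty$ as $\lambda\to0$, uniformly in $L\ge\lambda^{-1/2}$. $\square$

*Remark 1.* Theorem 2.1 remains true with missing data, since an estimator may ignore pixels. It also limits quality indicators. If an indicator retains a fraction $2\tau$ of the pixels, then on average at least half of them have an error above the threshold of the theorem, in the limit. The expected sparse EPE of [10] is thus at least half this threshold.

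### 2.3. A limiting model: a surface hidden in white noise

Let

$$\Gamma(u)=\int_{[-1/2,1/2]^2}\cos(2\pi\omega\cdot u)\,d\omega=\prod_{l=1,2}\frac{\sin\pi u_l}{\pi u_l}.$$

Then $1-\Gamma(u)\asymp\min(1,|u|^2)$. For $\sigma\ge1$ we have $\Gamma*\Gamma(\cdot/\sigma)=\Gamma(\cdot/\sigma)$. The functions $\sigma^{-1}\Gamma((\cdot-w)/\sigma)$, $w\in\sigma\mathbb Z^2$, are orthonormal, and $\sum_w\Gamma((u-w)/\sigma)^2=1$.

Define $\Phi(D)\in L^2(\mathbb T\times\mathbb R^2)$ by $\Phi(D)(s,u)=\Gamma(u-D(s))$. Then

$$(\Phi(D),\Phi(D'))=\int_{\mathbb T}\Gamma(D-D'),\qquad\|\Phi(D)\|=L,\qquad\|\Phi(D)-\Phi(D')\|\le C\|D-D'\|_2 .\tag{2.1}$$

In the limiting model, $D^\star\sim\nu$ and one observes $Y=\sqrt\lambda\,\Phi(D^\star)+\xi$, where $\xi$ is a white noise. Set

$$X(D)=\sqrt\lambda\,Y(\Phi(D)),\qquad \pi_\zeta(dD)\propto e^{X(D)/\zeta}\,\nu_\zeta(dD).$$

We use jointly measurable versions of all Gaussian processes. The measure $\pi_1$ is the posterior.

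Let $D,D'$ be conditionally independent draws from $\pi_\zeta$, and let $\delta_\zeta=D(0)-D'(0)$. Define $\delta_{\zeta,m}$ in the same way from $\pi_{\zeta,m}$. Expectations are over the truth, the noise and the draws. The field $(D^\star,D,D')$ is stationary.

**Proposition 2.5.** *For $\zeta\in(0,1]$ and every measurable $g$ of polynomial growth, $\mathbb Eg(\delta_{\zeta,m})\to\mathbb Eg(\delta_\zeta)$.*

The proof is in Appendix A. It reduces the theorems to statements about $\delta_\zeta$, as follows. At unit temperature, the truth and a posterior draw are distributed as two posterior draws. Jensen's inequality and the triangle inequality then give

$$\mathcal R_m\le\mathbb E|\delta_{1,m}|,\qquad\mathbb P(|\mathbf d^\star(0)-\hat{\mathbf d}(0)|\le t)^2\le\mathbb P(|\delta_{1,m}|\le2t).\tag{2.2}$$

At every temperature they give

$$\tfrac12\mathbb E|\delta_{\zeta,m}|\le\sqrt\zeta\,\mathbb E\mathcal E_\zeta\le\mathbb E|\delta_{\zeta,m}|.\tag{2.3}$$

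*Remark 2.* The Fisher information of the limiting model is $\pi^2\lambda/3$ times the identity. The Bayesian Cramér–Rao bound on the mean square error is thus $2L^{-2}\sum_\kappa(|\kappa|^{2+2H}+\pi^2\lambda/3)^{-1}$. For large $L$ it is of order $\lambda^{-H/(1+H)}$, and its square root is the entry in the table.

We shall use three elementary tools. First, there are at most $CL^2t^2$ frequencies with $|\kappa|\le t$. Hence, for every $a>0$,

$$\sum_\kappa\min\big(1,(a|\kappa|)^{-2-2H}\big)+\sum_{|\kappa|\le1/a}\log\frac1{a|\kappa|}\le\frac{CL^2}{a^2}.\tag{2.4}$$

Second, fix a smooth function $\beta$ supported in $\{|s|\le1/4\}$, with $\beta(0)=1$ and $\int\beta=0$. For $a\le L$, the bump $\beta_a=\beta(\cdot/a)$ satisfies

$$\|\beta_a\|_2^2=Ca^2,\qquad\|\beta_a\|_H^2\le Ca^{-2H}.\tag{2.5}$$

The second bound follows by interpolating between $\|\beta_a\|_2$ and $\|\Delta^n\beta_a\|_2$ for a large integer $n$.

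Third, we use the entropy inequality

$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F.\tag{2.6}$$

Mutual information is denoted by $I$.

## 3. The True Error: A Lower Bound

We show that the small scales of $D^\star$ hide its large scales. Fix $0<b\le L/4$ and write $D^\star=D_1+D_2$. Here $D_1$ and $D_2$ are independent Gaussian fields, and the coefficients of $D_2$ have variance $\frac12(|\kappa|^{2+2H}+b^{-2-2H})^{-1}$. Those of $D_1$ then have variance at least $\frac12|\kappa|^{-2-2H}$. By (2.4), $\mathbb E|D_2(s)|^2\le Cb^{2H}$.

### 3.1. Conditional variances

Let $D_2'$ be an independent copy of $D_2$, and let $G$ be one of the two independent components of $D_2-D_2'$. For a finite set $P\subset\mathbb T$, let $v(s|P)$ be the variance of $G(s)$ given the values of $G$ on $P$. If $h$ is smooth, has zero mean and vanishes on $P$, then

$$v(s|P)\ge\frac{h(s)^2}{\|h\|_H^2+b^{-2-2H}\|h\|_2^2}.\tag{3.1}$$

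Indeed, the Gaussian variable $\sum_\kappa(|\kappa|^{2+2H}+b^{-2-2H})h_\kappa G_\kappa$ has covariance $h(x)$ with $G(x)$, and its variance is the denominator. Inequality (3.1) is then the Cauchy–Schwarz inequality. Taking a bump for $h$ yields

$$v(s|P)\ge c\min\big(b,\operatorname{dist}(s,P)\big)^{2H}.\tag{3.2}$$

**Lemma 3.1.** *For every finite $P\subset\mathbb T$,*

$$\int_{\mathbb T}\frac{ds}{1+v(s|P)}\le C\big(L^2b^{-2H}+|P|\,\Theta(b)\big),\qquad\Theta(b)=\begin{cases}b^{2-2H},&H<1,\\ \log\log(b+16),&H=1,\\ 1,&H>1.\end{cases}$$

For $H\ne1$, this follows by integrating (3.2) over the discs of radius $b$ around the points of $P$, and over their complement. For $H=1$, that argument gives only $\log b$. The improvement to $\log\log b$ is proved in Appendix B.

### 3.2. The information on large scales

**Lemma 3.2.** *There is $C_0$ such that, if $C_0\lambda\Theta(b)\le1/2$, then $I(D_1;Y)\le2C_0\lambda L^2b^{-2H}$.*

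*Proof.* Let $Q$ be the law of $\xi$. We have $I(D_1;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|D_1}\|Q)$, and this divergence is at most the logarithm of the second moment of the likelihood ratio under $Q$. By (2.1), $D_1$ cancels from that moment, and

$$I(D_1;Y)\le\log\mathbb E\exp\Big(\lambda\int_{\mathbb T}\Gamma(D_2-D_2')\Big).$$

Let $S$ be the covariance matrix of $G(s_1),\dots,G(s_n)$. The integral form of $\Gamma$ gives

$$\mathbb E\prod_{i=1}^n\Gamma\big((D_2-D_2')(s_i)\big)=\Big(\int_{[-1/2,1/2]^n}e^{-2\pi^2\omega^\intercal S\omega}\,d\omega\Big)^2\le\frac{C^n}{\det(I_n+S)}.$$

For the inequality, insert $1\le e^{\pi^2n/2}e^{-2\pi^2|\omega|^2}$ and integrate over $\mathbb R^n$.

The matrix $I_n+S$ is the covariance of the $G(s_i)$ with independent unit noises added. Its determinant is a product of successive conditional variances, so

$$\det(I_n+S)\ge\prod_{i=1}^n\big(1+v(s_i|\{s_1,\dots,s_{i-1}\})\big).$$

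Expand the exponential and integrate over $s_n,\dots,s_1$ in turn, using Lemma 3.1. With $x=C_0\lambda\Theta(b)$ and $\alpha=L^2b^{-2H}/\Theta(b)$, the exponential moment is at most

$$\sum_{n\ge0}\frac{x^n}{n!}\,\alpha(\alpha+1)\cdots(\alpha+n-1)=(1-x)^{-\alpha}\le e^{2\alpha x}.\qquad\square$$

### 3.3. Proof of Theorem 2.1

Let $A\ge4$ be a large constant depending on $H$ and $\tau$, let $a\le L$, and set $b=a/A$. Take a square grid of $M=\lceil L/a\rceil^2$ points $s_i\in\mathbb T$, whose spacing is at least $a/2$. Let $V_i$ be the first component of $D_1(s_i)$. The argument for (3.2) shows that, given the other $V_j$, the variable $V_i$ is Gaussian with variance at least $ca^{2H}$.

For a small $c_1=c_1(H,A)$, assume $\lambda\le c_1$ and choose

$$a=\begin{cases}\min\big(L,(c_1/\lambda)^{1/(2-2H)}\big),&H<1,\\ \min\big(L,\exp\exp(c_1/\lambda)\big),&H=1,\\ L,&H>1.\end{cases}$$

In each case Lemma 3.2 applies and gives

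$$I(D_1;Y)\le2C_0A^{2H}\lambda a^{2-2H}M\le M.$$

By the chain rule, some index $i$ satisfies $I(V_i;Y\mid V_1,\dots,V_{i-1})\le1$.

Let $D$ be a posterior draw and let $t=A^{-H/2}a^H$. Let $E$ be the event that $V_i$ is within $2t$ of the first component of $D(s_i)$. If $V_i$ is resampled given $V_1,\dots,V_{i-1}$, independently of $(Y,D)$, then $E$ has probability at most $p=CA^{-H/2}$. Inequality (2.6) with $F=\log(1/p)\mathbf 1_E$ gives

$$\mathbb P(E)\le\frac{1+\log2}{\log(1/p)}.$$

Also $\mathbb P(|D_2(s_i)|>t)\le CA^{-H}$. For $A$ large, we therefore have $\mathbb P(|D^\star(s_i)-D(s_i)|\le t)\le\tau^2$. By stationarity, $\mathbb P(|\delta_1|\le t)\le\tau^2$. Proposition 2.5 and (2.2) conclude the proof. $\square$

## 4. The True Error: Upper Bounds

We write $\langle f\rangle_B$ for the average of $f$ over a square $B$.

### 4.1. The case $H<1$: coarse-to-fine matching

*Proof of Theorem 2.2(i).* Any estimator of $D^\star(0)$ from $Y$ has expected error at least $\mathbb E|\delta_1|/2$. By Proposition 2.5 and (2.2), it is enough to find one with expected error at most $Ca_0^H$, where $a_0=\lambda^{-1/(2-2H)}$. If $L\le a_0$, the zero estimator will do.

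Otherwise set $a_j=2^ja_0$ and $\sigma_j=2^{j(1+H)/2}a_0^H$, and let $J$ be the last index with $a_J\le L$. With $B_j=[0,a_j)^2$, define the matching score

$$S_j(w)=\frac{Y\big(\mathbf 1_{B_j}\otimes\Gamma((\cdot-w)/\sigma_j)\big)}{\sqrt\lambda\,a_j^2}=\Big\langle\Gamma\Big(\frac{D^\star-w}{\sigma_j}\Big)\Big\rangle_{B_j}+Z_j(w).$$

The noise $Z_j(w)$ is centered Gaussian, independent of $D^\star$, with variance $\sigma_j^2/(\lambda a_j^2)=2^{-(1-H)j}$.

In this proof, distances between displacements are in the maximum norm. Start from $w_{J+1}=0$. Let $w_j$ maximize $S_j$ over the points of $(\sigma_j/5)\mathbb Z^2$ within $3\sigma_j$ of $w_{j+1}$. The estimator is $w_0$.

Call level $j$ *good* if two conditions hold:

- $D^\star$ stays within $\sigma_j/10$ of $D^\star(0)$ on $B_j$;
- $|Z_j|\le1/10$ at all lattice points within $5\sigma_j$ of $D^\star(0)$.

We have $\mathbb E|D^\star(s)-D^\star(s')|^2\le C|s-s'|^{2H}$. By Dudley's bound and Gaussian concentration, the oscillation of $D^\star$ on $B_j$ exceeds $ta_j^H$ with probability at most $Ce^{-ct^2}$. Hence level $j$ is bad with probability at most $p_j=C\exp(-c2^{(1-H)j})$.

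Suppose that level $j$ is good and that $w_{j+1}$ is within $\sigma_{j+1}\le2\sigma_j$ of $D^\star(0)$. We have $\Gamma\ge0.87$ on $\{|u|_\infty\le0.2\}$ and $|\Gamma|\le0.36$ on $\{|u|_\infty\ge0.9\}$. The lattice point nearest to $D^\star(0)$ is thus a candidate with score at least $0.77$. Candidates farther than $\sigma_j$ from $D^\star(0)$ have score at most $0.46$. So $w_j$ is within $\sigma_j$ of $D^\star(0)$.

On the event $|D^\star(0)|_\infty\le\sigma_{J+1}$, the final error is therefore at most $\sigma_0$ if all levels are good. If $j$ is the highest bad level, it is at most $\sigma_{j+1}+3\sum_{i\le j}\sigma_i\le C\sigma_j$. The complementary event contributes at most $C\sigma_Jp_J$ to the expected error, because $|w_0|\le C\sigma_J$ and $D^\star(0)$ is Gaussian with variance at most $Ca_J^{2H}$. The total is at most $C\sigma_0+C\sum_j\sigma_jp_j\le Ca_0^H$. $\square$

### 4.2. The case $H=1$: a multiscale test

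*Proof of Theorem 2.2(ii).* Let $K\ge1$ and an integer $n$ be chosen later, and put $h_n=\sum_{t\le n}1/t$. We shall prove that $|\delta_1|\le CK2^n$ with high probability. For $L\le2^n$ this follows from the prior variance. Otherwise, tile $\mathbb T$ by $M$ squares $B$ of side $a\in[2^n,2^{n+1}]$.

*Step 1: coarse descriptions.* Using independent standard Gaussian vectors $g_\kappa$, set

$$\tilde D^\star=\sum_{|\kappa|\le1/a}(D^\star_\kappa+a^2g_\kappa)e_\kappa .$$

By (2.4), $I(\tilde D^\star;D^\star)=\sum_{|\kappa|\le1/a}\log(1+(a|\kappa|)^{-4})\le CM$.

Let $A_B^\star$ be the first-order Taylor polynomial of $\tilde D^\star$ at the center of $B$. The coefficients of $D^\star-\tilde D^\star$ have variance $\min(a^4,|\kappa|^{-4})$, and $\mathbb E|\nabla^2\tilde D^\star|^2\le Ca^{-2}$. Hence $F=D^\star-A_B^\star$ satisfies, on $B$,

$$\mathbb E|F(s)|^2\le Ca^2,\qquad\mathbb E|F(s)-F(s')|^2\le C|s-s'|^2\log\frac{4a}{|s-s'|}.\tag{4.1}$$

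*Step 2: a statistic.* Fix $B$ and an affine map $A:B\to\mathbb R^2$. For $1\le t\le n$, let $\ell_t=2^{-t}a$ and $\sigma_t=K\ell_t\sqrt t$. Let $\Pi_t$ be the orthogonal projection onto the span of the orthonormal functions

$$(\ell_t\sigma_t)^{-1}\mathbf 1_q(s)\,\Gamma\big((u-A(s)-w)/\sigma_t\big).$$

Here $q$ ranges over the $4^t$ dyadic subsquares of $B$, and $w$ over the points of $\sigma_t\mathbb Z^2$ with $|w|_\infty\le2Ka$.

The rank of $\Pi_t$ is at most $C16^t/t$. Thus $\Pi=\sum_t4^{-t}\Pi_t$ satisfies $0\le\Pi\le1$ and

$$\operatorname{tr}\Pi^2\le2\sum_{t\le t'}4^{-t-t'}\operatorname{rank}\Pi_t\le Ch_n.$$

Define $S_B(A)=(Y,\Pi Y)-\operatorname{tr}\Pi$. Given $D^\star$, it has mean $\lambda\mu$ and variance at most $2\operatorname{tr}\Pi^2+4\lambda\mu$, where

$$\mu=\sum_{t=1}^n\frac{4^{-t}}{K^2t}\sum_{q,w}\Big\langle\Gamma\Big(\frac{D^\star-A-w}{\sigma_t}\Big)\Big\rangle_q^2 .$$

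Let $\theta(A)$ be the fraction of $B$ on which $|D^\star-A|_\infty\le4Ka$. The sum $\sum_w\Gamma((u-w)/\sigma_t)^2$ is at most $1$, and it is at most $C2^{-t}\sqrt t$ when $|u|_\infty>4Ka$. Jensen's inequality gives $\mu\le K^{-2}(\theta(A)h_n+C)$. In particular, the variance is at most $Ch_n$.

Set $\vartheta=\lambda h_n/(36K^2)$ and $p=CK^4/(\lambda^2h_n)$. For $h_n$ large, Chebyshev's inequality gives

$$\theta(A)\le1/144\quad\Longrightarrow\quad\mathbb P(S_B(A)\ge\vartheta\mid D^\star)\le p.\tag{4.2}$$

*Step 3: the truth passes the test.* Take $A=A^\star_B$. Call a square $q$ of generation $t$ and center $s_q$ *regular* if $|F(s_q)|\le Ka$ and $\langle|F-F(s_q)|\rangle_q\le c\sigma_t$, where $c$ is a small absolute constant. By (4.1), each square is regular with probability at least $1-C/K$.

For a regular square, let $w$ be the lattice point nearest to $F(s_q)$. The corresponding average in $\mu$ is at least $1/3$, since $\Gamma$ is Lipschitz and $\Gamma\ge4/\pi^2$ on $[-\frac12,\frac12]^2$. Apply Markov's inequality to the irregular squares, with weights $4^{-t}/(th_n)$. It shows that $\mu\ge h_n/(18K^2)$ with probability at least $1-C/K$. Therefore

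$$\mathbb P(S_B(A_B^\star)\ge\vartheta)\ge1-C/K-p.\tag{4.3}$$

*Step 4: a posterior draw is close to the truth.* Let $D$ be a posterior draw, and construct $\tilde D$ and $A_B$ from it as in Step 1, with fresh Gaussian vectors. The pair $(A_B,Y)$ has the law of $(A_B^\star,Y)$. So (4.3) also holds for $A_B$.

Let $E_B$ be the event that $\theta(A_B)\le1/144$ and $S_B(A_B)\ge\vartheta$. If $D^\star$ and $\tilde D$ are frozen and $\xi$ is a fresh white noise, the events $E_B$ are independent and have probability at most $p$, by (4.2). Moreover

$$I(\tilde D;\xi\mid D^\star)\le I(\tilde D;D)\le CM.$$

Apply (2.6) to $\log(1/p)\sum_B\mathbf 1_{E_B}$. It shows that some $B$ satisfies $\mathbb P(E_B)\le C/\log(1/p)$.

Outside an event of probability $C/K+p+C/\log(1/p)$, we thus have $\theta(A_B)>1/144$. By (4.1), we may also require that $|D^\star-A_B^\star|\le Ka$ on all but a fraction $1/288$ of $B$. We may further require that $|D^\star-A^\star_B|$ and $|D-A_B|$ are at most $Ka$ at the center.

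The affine map $A_B-A_B^\star$ is then bounded by $CKa$ on a fraction $1/288$ of $B$, and hence on all of $B$, with a larger constant. Consequently $|D^\star-D|\le CKa$ at the center of $B$.

Choose $K=K(\tau)$ large, and then $n=\lceil\exp(C(\tau)/\lambda^2)\rceil$, so that the exceptional probability is at most $\tau$. Stationarity and Proposition 2.5 finish the proof. $\square$

## 5. The Chilled Error

In this section $\zeta\le\Xi^{-2}$, and $D,D'$ are draws from $\pi_\zeta$. For a bounded measurable map $\Psi$ with values in $L^2(\mathbb T\times\mathbb R^2)$, Gaussian integration by parts gives

$$\mathbb E\,\xi(\Psi(D))=\frac{\sqrt\lambda}{\zeta}\,\mathbb E\big(\Psi(D),\Phi(D)-\Phi(D')\big).\tag{5.1}$$

Set $\eta=\zeta^{-1}\mathbb E[1-\Gamma(\delta_\zeta)]$. Taking $\Psi=\Phi$ yields

$$\mathbb E\,\xi(\Phi(D))=\sqrt\lambda\,L^2\eta.\tag{5.2}$$

### 5.1. Localization by the noise

**Lemma 5.1.** *We have $\eta\le C\Xi^2$ and $\mathbb E|D(0)|^2\le CL^{2H+2}$.*

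*Proof.* Put $\mathcal K=\lambda\eta+2\lambda\Xi^2$, and note that $\lambda\Xi^2=\lambda^{(1+H)/(1+2H)}$. Jensen's inequality gives $\zeta\,\mathrm{KL}(\pi_\zeta\|\nu_\zeta)\le\int X\,d\pi_\zeta-\int X\,d\nu_\zeta$. By (5.2) and $|\Gamma|\le1$,

$$I(D;\xi)\le\mathbb E\,\mathrm{KL}(\pi_\zeta\|\nu_\zeta)\le\mathcal KL^2/\zeta.\tag{5.3}$$

For summable weights $\omega_\kappa\in[0,1]$, apply (2.6) to $(4\zeta)^{-1}\sum\omega_\kappa|\kappa|^{2+2H}|D_\kappa|^2$. This gives

$$\sum_\kappa\omega_\kappa|\kappa|^{2+2H}\,\mathbb E|D_\kappa|^2\le4\mathcal KL^2+4\zeta\sum_\kappa\omega_\kappa.\tag{5.4}$$

Let $a_j=2^{-j}\mathcal K^{-1/(2+2H)}$ and $\epsilon_j=2^{-(1+H)j}$. We have $\mathcal Ka_0^2\ge\Xi^{-2}\ge\zeta$. Let $J$ be the last index with $\mathcal Ka_J^2\ge\zeta$. For $j\le J$, use (5.4) with $\omega_\kappa=\min(1,(a_j|\kappa|)^{-2-2H})$, together with (2.4):

$$\sum_\kappa\min\big(1,(a_j|\kappa|)^{2+2H}\big)\,\mathbb E|D_\kappa|^2\le CL^2\epsilon_j^2.\tag{5.5}$$

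With independent standard Gaussian vectors $g_\kappa^j$, define

$$D^j=\sum_{|\kappa|\le1/a_j}(D_\kappa+\epsilon_ja_jg^j_\kappa)e_\kappa .$$

Then $\mathbb E\|D-D^j\|_2^2\le CL^2\epsilon_j^2$. The capacity bound for Gaussian channels gives

$$I(D^j;D)\le\sum_{|\kappa|\le1/a_j}\log\Big(1+\frac{\mathbb E|D_\kappa|^2}{\epsilon_j^2a_j^2}\Big)\le\frac{CL^2}{a_j^2}.$$

For the last step, use $\log(1+x)\le\log(1/y)+xy$ with $y=(a_j|\kappa|)^{2+2H}\le1$, and then (2.4) and (5.5).

The $D^j$ are independent given $D$. Therefore $I((D^j,D^{j-1});\xi)\le CL^2/a_j^2$. By (5.3) and the choice of $J$, we also have $I((D,D^J);\xi)\le4L^2/a_J^2$.

For a random element $V$ of $L^2(\mathbb T\times\mathbb R^2)$, apply (2.6) to $t\xi(V)-t^2\|V\|^2/2$ and optimize over $t$. This yields

$$\mathbb E\,\xi(V)\le\big(2I(V;\xi)\,\mathbb E\|V\|^2\big)^{1/2}.$$

Apply this bound to each term of

$$\Phi(D)=\Phi(D^0)+\sum_{j=1}^J\big(\Phi(D^j)-\Phi(D^{j-1})\big)+\big(\Phi(D)-\Phi(D^J)\big).$$

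Using (2.1), we obtain $\mathbb E\,\xi(\Phi(D))\le CL^2\sum_j\epsilon_j/a_j\le CL^2/a_0$. By (5.2),

$$\mathcal K\le C\sqrt\lambda\,\mathcal K^{1/(2+2H)}+2\lambda\Xi^2 .$$

Hence $\mathcal K\le C\lambda\Xi^2\le C$, which proves the first claim.

For the second, use (5.4) with $\omega_\kappa=(L|\kappa|/2\pi)^{-2-2H}$, and recall that $\mathbb E|D(0)|^2=L^{-2}\sum\mathbb E|D_\kappa|^2$. $\square$

It follows that

$$\mathbb E\min(1,|\delta_\zeta|^2)\le C\zeta\,\Xi^2.\tag{5.6}$$

Markov's inequality and Proposition 2.5 now give the last assertion of Theorem 2.3.

### 5.2. The upper bound in Theorem 2.3

We control the large values of $\delta_\zeta$ by tilt symmetry. Let $z(D)$ be one component of one coefficient $D_\kappa$. Let $v$ be its variance under $\nu$, let $h$ be the corresponding basis field, and write $z^\star=z(D^\star)$.

Tilting $\pi_\zeta$ by $e^{tz/(\zeta v)}$ amounts to translating $\nu_\zeta$ by $th$. White noise is invariant under the shear $(s,u)\mapsto(s,u+th(s))$. So $X(\cdot+th)$ has the law that $X$ would have if the truth were $D^\star-th$. The expected mean of $z$ under the tilted measure is therefore

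$$t+\mathbb E\big[z(D)\,e^{-tz^\star/v-t^2/(2v)}\big].$$

We may differentiate at $t=0$, since the density $d\pi_\zeta/d\nu_\zeta$ has finite moments of all orders. This gives

$$\mathbb E\operatorname{Var}_{\pi_\zeta}(z)=\zeta\,\mathbb E\big[z^\star(z^\star-z(D))\big].$$

Sum over all coefficients, and use stationarity and Lemma 5.1:

$$\tfrac12\mathbb E|\delta_\zeta|^2=\zeta\,\mathbb E\big[D^\star(0)\cdot(D^\star(0)-D(0))\big]\le C\zeta L^{1+2H}.$$

Finally, $|\delta_\zeta|=\min(1,|\delta_\zeta|)\max(1,|\delta_\zeta|)$. The Cauchy–Schwarz inequality and (5.6) give

$$\mathbb E|\delta_\zeta|\le C\sqrt\zeta\,\Xi\,(1+\zeta L^{1+2H})^{1/2}.$$

Proposition 2.5 and (2.3) conclude. $\square$

### 5.3. The lower bound in Theorem 2.3

Let $a=\Xi^{1/H}\le L$ and $h=(t\beta_a,0)$. Let $\pi_\pm$ be the translates of $\pi_\zeta$ by $\pm h$, and set $\Psi(D)=2\Phi(D)-\Phi(D+h)-\Phi(D-h)$. The Cameron–Martin formula gives

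$$\zeta\,\mathbb E\big[\mathrm{KL}(\pi_\zeta\|\pi_+)+\mathrm{KL}(\pi_\zeta\|\pi_-)\big]=\|h\|_H^2+\lambda\,\mathbb E(\Psi(D),\Phi(D^\star))+\sqrt\lambda\,\mathbb E\,\xi(\Psi(D)).$$

For any two fields $D,D'$,

$$(\Psi(D),\Phi(D'))=\int_{\mathbb T}\int_{[-1/2,1/2]^2}\cos\big(2\pi\omega\cdot(D-D')\big)\,2\big(1-\cos(2\pi\omega\cdot h)\big)\,d\omega\,ds .$$

The factor $2(1-\cos(2\pi\omega\cdot h))$ lies in $[0,\pi^2|h|^2]$. By (5.1), (2.5) and Lemma 5.1, the expected sum of divergences, multiplied by $\zeta$, is at most

$$\|h\|_H^2+\pi^2\lambda(1+\eta)\|h\|_2^2\le Ct^2\big(a^{-2H}+\lambda\Xi^2a^2\big)\le Ct^2\,\Xi^{-2}.$$

Choose $t=c\sqrt\zeta\,\Xi$ with $c$ small. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between $\pi_\zeta$ and $\pi_+$ has expectation at most $1/4$.

Any set $\{D:|D(0)-w|<t/2\}$ is disjoint from its translate by $-h$, so its $\pi_\zeta$-mass is at most $(1+\mathrm{TV})/2$. Thus $\mathbb P(|\delta_\zeta|<t/2)\le5/8$ and $\mathbb E|\delta_\zeta|\ge3t/16$. Proposition 2.5 and (2.3) conclude. $\square$

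## 6. Conclusions

In the fine-grid limit at low SNR, chilled errors do not measure the errors of AMVs. On large domains and at low enough temperature, they are too small by a power of $\lambda$ when $H<1$, by at least a doubly exponential factor when $H=1$, and by a factor growing with the domain when $H>1$. Since Theorem 2.1 applies to all estimators, a better point estimate cannot close this gap. A sufficient condition for the accuracy of chilling, as sought in [10], must therefore exclude this regime. The Gaussian prior, the Gaussian noise and the correct specification of the model are not enough.

The results have limits. At $H=1$, the inner exponent is only placed between $c/\lambda$ and $C/\lambda^2$, and the upper bound holds in probability. The order of $\mathbb E\mathcal E_\zeta$ is identified only for $\zeta\lesssim L^{-1-2H}$. We have not treated spline interpolation, a fixed SNR per pixel, or Markov chains stopped before equilibrium. In particular, nothing here contradicts the noise-free experiments of [10].

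## Appendix A. Proof of Proposition 2.5

In this appendix, constants may depend on all the fixed parameters.

*The warping matrices.* On $\mathcal G_m$, the points $j+\mathbf d(j)$ are $3/4$-separated. The interpolant of a layer has $L^2$ norm equal to the Euclidean norm of that layer, and its frequencies lie in $[-\pi,\pi]^2$. Sobolev's inequality on disjoint squares centered at these points therefore gives $\|W_D\|\le C$.

On each layer,

$$(W_DW_{D'}^\intercal)(j,j')=\varphi_N\big(j+\mathbf d(j)-j'-\mathbf d'(j')\big).$$

In particular, $W_DW_D^\intercal$ has unit diagonal. Fix a continuous $D$. The entries of $W_DW_D^\intercal$ at offset $i\ne0$ tend uniformly to $\Gamma(i)=0$. They are dominated by the square-summable sequence $C_D(1+|i_1|)^{-1}(1+|i_2|)^{-1}$. Hence $\|W_DW_D^\intercal-I\|_{\rm HS}^2=o(m)$.

Given the displacement $D$, the vector $\mathbf z=(\mathbf y_0,\mathbf y_1)/\sqrt{1+\rho}$ has covariance $I+T_D$, where

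$$T_D=r\begin{pmatrix}W_DW_D^\intercal-I&W_D\\W_D^\intercal&0\end{pmatrix}.$$

Uniformly on $\mathcal G_m$, we have $\operatorname{tr}T_D=0$, $\|T_D\|\le Cr$ and $\|T_D\|_{\rm HS}\le C$. For fixed continuous $D,D'$, the preceding estimates and a Riemann sum give

$$\operatorname{tr}(T_DT_{D'})\longrightarrow2\lambda\int_{\mathbb T}\Gamma(D-D').\tag{A.1}$$

*The chilled weights.* Integrate $\mathbf x$ out of $e^{-U/\zeta}$. The chilled law of $\mathbf d$ is then the image of the measure proportional to $w_m(D)\nu_\zeta(dD)$, where

$$w_m(D)=\mathbf 1_{\mathcal G_m}(D)\det(I+T_D)^{-1/2}\exp\Big(\frac1{2\zeta}\mathbf z^\intercal T_D(I+T_D)^{-1}\mathbf z\Big).$$

Condition on $D^\star$, and write $\mathbf z=(I+T_{D^\star})^{1/2}\mathbf g$ with $\mathbf g$ standard Gaussian. The quadratic form becomes $\mathbf g^\intercal A_D\mathbf g$, for a symmetric matrix $A_D$. Uniformly for $D,D^\star\in\mathcal G_m$,

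$$\|A_D-T_D\|_{\rm HS}=O(r),\qquad\operatorname{tr}A_D=\operatorname{tr}(T_DT_{D^\star})-\operatorname{tr}T_D^2+O(r),$$

and $\log\det(I+T_D)=-\frac12\operatorname{tr}T_D^2+O(r)$.

For a symmetric matrix $A$ with $\|A\|\le1/2$,

$$\log\mathbb Ee^{\mathbf g^\intercal A\mathbf g/2}=\tfrac12\operatorname{tr}A+\tfrac14\|A\|_{\rm HS}^2+O(\|A\|\,\|A\|_{\rm HS}^2).$$

Apply this to linear combinations of the $A_D$. Since $r\to0$, there are two consequences.

1. By (A.1), the finite-dimensional laws of $\log w_m$ converge to those of $X/\zeta$ plus a deterministic constant.
2. For each real $p$ and all large $m$, the moment $\mathbb E[w_m(D)^p\mid D^\star]$ is bounded uniformly over $D,D^\star\in\mathcal G_m$.

*Passage to the limit.* The chilled average of $g(\delta_{\zeta,m})$ equals $N_m/Z_m^2$, where

$$Z_m=\int w_m\,d\nu_\zeta,\qquad N_m=\iint g(D(0)-D'(0))\,w_m(D)w_m(D')\,d\nu_\zeta\,d\nu_\zeta .$$

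Replace these integrals by averages over $n$ independent samples. By item 2, the $L^2$ error is $O(n^{-1/2})$, uniformly in large $m$, and the same holds in the limiting model. By item 1, the pair $(N_m,Z_m)$ therefore converges in law to its limiting counterpart.

Item 2 and Jensen's inequality bound all moments of $N_m$ and $Z_m^{-1}$, uniformly in $D^\star\in\mathcal G_m$. So the conditional expectation of $N_m/Z_m^2$ converges and is uniformly bounded. Integrate over $D^\star$, using $\nu(\mathcal G_m)\to1$. $\square$

## Appendix B. Proof of Lemma 3.1 for $H=1$

We show that an empty annulus improves (3.2) by a logarithm, and that only $O(|P|)$ relevant annuli are not empty.

*Empty annuli.* Let $p\in P$, $t=\log|s-p|$ and $T\ge1$. Suppose that $e^{t+T}\le b$ and that no $q\in P\setminus\{p\}$ satisfies $\big|\log|q-p|-t\big|<T$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and set

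$$h(x)=\frac{(x-p)\cdot(s-p)}{|s-p|}\,\chi\Big(\frac{\log|x-p|-t}{T}\Big).$$

This function is odd about $p$, vanishes on $P$, and satisfies $h(s)=|s-p|$.

Linear functions are harmonic, so $|\Delta h(x)|\le C/(T|x-p|)$ on the annulus. This gives $\|h\|_H^2=\|\Delta h\|_2^2\le C/T$. Since $|\chi(y)|\le C(1-y)$ for $y\le1$, we also have $|h|\le Cb/T$, and so $b^{-4}\|h\|_2^2\le C/T^2$. By (3.1),

$$v(s|P)\ge c\,|s-p|^2\,T.\tag{B.1}$$

*Counting scales.* The following count is of the kind used for nets and well-separated pairs [5, 9]. Order $P$ so that each point is as far as possible from its predecessors. Let $r_p$ be the distance from $p$ to its predecessors, with $r_p=\infty$ for the first point. These radii are non-increasing, and:

- for each $\ell>0$, every point of $P$ is within $\ell$ of some $p$ with $r_p>\ell$;
- the predecessors of $p$ are at mutual distance at least $r_p$.

By the second property, $p$ has at most $C$ predecessors within $8r_p$. So at most $C|P|$ pairs $\{p,q'\}$ satisfy $0<|p-q'|\le8\min(r_p,r_{q'})$.

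Let $\mathcal A_p$ be the set of integers $j$ for which some $q\in P$ satisfies $2^j\le|p-q|<2^{j+1}$ and $|p-q|\le r_p$. Given such $j$ and $q$, choose $q'$ within $2^{j-1}$ of $q$, with $r_{q'}>2^{j-1}$. Then

$$2^{j-1}\le|p-q'|\le2^{j+2}\le8\min(r_p,r_{q'}).$$

Each pair $\{p,q'\}$ arises in this way from at most eight couples $(p,j)$. Therefore

$$\sum_{p\in P}|\mathcal A_p|\le C|P|.\tag{B.2}$$

*Integration.* By (3.2), the points with $\operatorname{dist}(s,P)>b$ contribute at most $CL^2b^{-2}$ to the integral. Put $b_p=\min(r_p,b)$ and

$$\mathcal Z_p=\{\log|p-q|:q\in P\setminus\{p\}\}\cup[\log b_p,\infty).$$

If $0<\ell=\operatorname{dist}(s,P)\le b$, the first property provides $p$ with $\ell\le|s-p|\le2\ell\le2b_p$. Let $T=\operatorname{dist}(\log|s-p|,\mathcal Z_p)$. Use (B.1) when $T\ge1$ and (3.2) otherwise. In both cases,

$$v(s|P)\ge c\,|s-p|^2(1+T).$$

In polar coordinates, the points $s$ assigned to $p$ thus contribute at most

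$$\pi+C\int_0^{\max(0,\log2b_p)}\frac{dt}{1+\operatorname{dist}(t,\mathcal Z_p)}.$$

The set $\mathcal Z_p\cap(-\infty,\log2b_p]$ is covered by $|\mathcal A_p|+1$ intervals of length $\log2$. For each such interval $\mathcal I$, the integral of $(1+\operatorname{dist}(t,\mathcal I))^{-1}$ over the above range is at most $C\log\log(b+16)$. Summing over $p$ and using (B.2) proves the lemma. $\square$
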